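\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bn}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\El}{\mathcal{E}}

\title{Geometric Convergence of Mixed Bernstein-Fourier Collocation on Uniform Grids for Regular Analytic Optimal Trajectories}
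\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudospectral methods generate smooth optimal trajectories with high accuracy, but their clustered nodes do not match the constant rate of onboard sensors. This paper proves that geometric convergence is also possible on a uniform grid. The state derivatives are expanded in a mixed Bernstein-Fourier basis with one coefficient per node. We first show that the mixed interpolants converge for every analytic function if and only if the Bernstein order is a vanishing fraction of the number of nodes. For a fixed fraction, we find the exact width of the strip of analyticity that prevents the Runge phenomenon. We then consider nonlinear optimal control problems with analytic data, regular endpoint constraints, a coercive second variation, and inactive path constraints. The direct transcription uses interpolatory quadrature and gives the control fewer harmonics than the state. For every sufficiently small fixed fraction, it has local minimizers whose states, controls, and mapped costates converge geometrically in the number of nodes. Convergence is not assumed, and no closure conditions are imposed. The results hold in exact arithmetic. Exponential sensitivity to the nodal data is known to be unavoidable at this rate. We determine its exponent for the interpolant and show that it is smallest when the Fourier period is slightly shorter than the horizon.
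\end{abstract}

\section{Introduction}
Optimal trajectories for autonomous vehicles are usually computed by direct methods, which replace an optimal control problem by a nonlinear programming (NLP) problem on a grid of time nodes. For smooth solutions, the standard of accuracy is set by pseudospectral methods~\cite{ross}. They use about one node per coefficient, and Gauss collocation is known to have local minimizers that converge exponentially fast under smoothness and coercivity hypotheses~\cite{hager}. A covector mapping theorem relates the NLP multipliers to the costates of Pontryagin's Maximum Principle (PMP)~\cite{gong}.

These methods need nodes that cluster at the ends of the horizon, because polynomial interpolation at equidistant nodes can diverge for analytic functions~\cite{runge}. A sensor, however, samples at a constant rate. Bernstein methods work on uniform grids and have a consistency theory for primal and dual variables~\cite{cichella1,cichella2}, but their error bounds decay slowly.

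Mudrik, Kragelund, and Kaminer~\cite{mudrik} added a Fourier series to the Bernstein polynomial, and observed accuracy comparable to that of a pseudospectral method on a uniform grid. Their theory does not account for this observation. Its error bounds are those of the Bernstein operator, its consistency theorems assume that the discrete solutions converge, and its dual results require the number of nodes to grow faster than the square of the orders. This leaves open whether the mixed basis can deliver geometric convergence on a uniform grid with only as many nodes as coefficients.

Polynomial corrections of Fourier approximations go back to Krylov and Lanczos. They were developed for sampled data in~\cite{eckhoff,javed}, and were recently applied to optimal control in~\cite{ispiryan}. A fixed polynomial degree gives algebraic convergence. Huybrechs and Trefethen~\cite{huybrechs} report root-exponential convergence of a least squares fit whose degree is about the square root of the number of samples. No stable procedure does better: a method that converges geometrically from equidistant samples, for all functions analytic in a fixed region, is exponentially ill-conditioned~\cite{platte}. Regularized polynomial frames give geometric decay down to a finite tolerance~\cite{adcock}. The closest precedent for our interpolation results is due to G\"uttel and Klein~\cite{guttel}, who proved geometric convergence of Floater--Hormann rational interpolants with blending degree proportional to the number of nodes. These approximation results do not transfer directly to optimal control. The usual proofs for collocation need a stable discretization, which is what~\cite{platte} excludes.

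This paper makes four contributions. First, we determine when mixed interpolation is free of the Runge phenomenon, and we compute its exact rate of convergence or divergence for functions analytic in a strip. Second, we compute its Lebesgue constant up to a polynomial factor, which gives a rule for choosing the Fourier period. Third, we overcome the lack of stability. In an explicit weighted norm, and with integration started at the middle of the horizon, mixed collocation is a small perturbation of the trapezoidal rule once the Bernstein order is large. Finally, for regular analytic extremals with inactive path constraints, we prove geometric convergence of local minimizers and costates of a direct transcription, provided the Bernstein order is a small enough fixed fraction of the number of nodes. To our knowledge, this is the first geometric convergence theorem for a direct method on a uniform grid.

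Section~\ref{sec:back} collects the classical facts that we use. Section~\ref{sec:int} treats interpolation and the stability of collocation. Section~\ref{sec:primal} states the NLP problem and its convergence theorem, and Sec.~\ref{sec:dual} treats the dual variables. Examples appear in Sec.~\ref{sec:ex}, followed by conclusions. The proofs of the optimal control theorems are in the appendices.

\section{Mathematical Background}
\label{sec:back}
Vectors are set in bold, and $|\cdot|$ is the Euclidean norm. The uniform and $L^2$ norms on the normalized horizon $[0,1]$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. Positive constants $c$ and $C$ may change from line to line, and never depend on the orders of approximation.

\subsection{Analytic Functions}
A function is called holomorphic on a closed set if it is holomorphic in a neighborhood of that set. We use the rectangles
\[
R_{a,b}=\{z:\ -b\le \operatorname{Re}z\le 1+b,\ |\operatorname{Im}z|\le a\},\qquad a,b>0,
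\]
and the closed regions $\El_\rho$ bounded by the ellipses $z=\frac12(1+\cosh(\rho+i\theta))$, $\theta\in\mathbb R$. The decay of Chebyshev coefficients~\cite[Thm.~8.1]{trefethen} gives the following estimate.

\begin{lemma}\label{lem:cheb}
If $g$ is holomorphic on $\El_{2\gamma}$, then its Chebyshev series truncated at degree $m$ differs from $g$ by at most $Ce^{-\gamma m}$ on $\El_\gamma$.
\end{lemma}

\subsection{Polynomials with Zeros on the Unit Circle}
\begin{lemma}\label{lem:pos}
If $0<(2n+1)\delta\le2\pi$, then the polynomial $\prod_{|j|\le n}(r+e^{ij\delta})$ has nonnegative coefficients.
\end{lemma}
\begin{proof}
By the $q$-binomial theorem~\cite[Sec.~10.2]{andrews}, the coefficient of $r^k$ is
$\prod_{l=1}^k \sin\frac{(2n+2-l)\delta}{2}\big/\sin\frac{l\delta}{2}$. This is positive if $(2n+1)\delta<2\pi$. In the case of equality the polynomial is $1+r^{2n+1}$.
\end{proof}

Let $\psi(\theta)=\log|2\sin(\theta/2)|$. This function is integrable on the circle and has mean zero.

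\begin{lemma}\label{lem:pot}
Let positive measures $\sigma_N$ on the circle converge weakly to $\sigma$. Then $\psi*\sigma_N\to\psi*\sigma$ in $L^1$, and $\limsup(\psi*\sigma_N)(\theta_N)\le(\psi*\sigma)(\theta)$ whenever $\theta_N\to\theta$.
\end{lemma}
\begin{proof}
With the continuous majorant $\max(\psi,-K)$ in place of $\psi$, the convergence is uniform. Let $K\to\infty$.
\end{proof}

\section{Mixed Bernstein-Fourier Basis for Interpolation}
\label{sec:int}
This section studies interpolation and collocation in the mixed basis when the numbers of nodes and coefficients are equal.

\subsection{Foundations of Mixed Interpolation}
Let $V_{m,n}$ be the span of the Bernstein polynomials of order $m$ and of $\cos(2\pi jt/T)$ and $\sin(2\pi jt/T)$, $1\le j\le n$. The nodes are $t_k=k/N$, $k=0,\dots,N$. Throughout the paper,
\begin{equation}\label{eq:adm}
m\ge1,\qquad n\ge0,\qquad N=m+2n,\qquad T_c\triangleq\frac{2n+1}{N}\le T\le1 .
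\end{equation}
Thus $\dim V_{m,n}=N+1$. The integers $m,n,N$ correspond to $n_B,n_F,n_t$ in~\cite{mudrik}, where $T=1$. The lower bound on $T$ is the Nyquist condition, and we call $T_c$ the critical period.

We write $s=Nt$ for time in grid units, put $\delta=2\pi/(NT)$, and define
\begin{equation}
Q(r)=(1+r)^{m-1}\prod_{|j|\le n}(r+e^{ij\delta}),\qquad
\Omega(\zeta)=(1-\zeta)Q(-\zeta),\qquad \Gamma=2Q(1).
\end{equation}
By Lemma~\ref{lem:pos}, $Q$ has nonnegative coefficients. It has degree $N$ and satisfies $r^NQ(1/r)=Q(r)$ and $1\le Q(r)\le(1+r)^N$ for $r>0$. On the unit circle, $|\Omega|\le\Omega(-1)=\Gamma$. The zeros of $\Omega$ are $1$, with multiplicity $m+1$, and $e^{ij\delta}$ for $1\le|j|\le n$.

The analysis uses the weight and norm
\begin{equation}
W(s)=\sup_{r>0}\frac{r^s}{Q(r)}\quad(0\le s\le N),\qquad
\|g\|_W=\sup_{0\le t\le1}\frac{|g(t)|}{W(Nt)} .
\end{equation}
The function $\log W$ is convex and symmetric about $N/2$, with $W(0)=W(N)=1$ and $W(N/2)=2/\Gamma$. Hence $W$ is nondecreasing away from $N/2$, and $\|g\|_\infty\le\|g\|_W$.

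The index $y$ runs over the cell midpoints $\frac12,\frac32,\dots,N-\frac12$. Let $\Delta_yg=g(t_{y+1/2})-g(t_{y-1/2})$, and let $g^\flat(t)=g(0)+\sum_{y<s}\Delta_yg$ be the value of $g$ at the nearest node. Let $Q_y^+$ and $Q_y^-$ consist of the terms of $Q$ of degree above and below $y$, respectively. Define
\begin{equation}\label{eq:B}
B_y(s)=\int_0^\infty r^{s-y}\,\frac{Q_y^\pm(r)}{Q(r)}\,d\varpi(r),\qquad d\varpi(r)=\frac{dr}{\pi\sqrt r\,(1+r)} .
\end{equation}
Here and below, the upper sign applies for $s\le y$ and the lower sign for $s>y$. The probability measure $\varpi$ is invariant under $r\mapsto1/r$. The next lemma applies Hermite's classical contour method in the frequency variable.

\begin{lemma}[Representation]\label{lem:rep}
Every function $g$ on $[0,1]$ has a unique interpolant $Ig\in V_{m,n}$ at the nodes, and
\begin{equation}\label{eq:rep}
Ig(t)=g^\flat(t)+\sum_y\Delta_yg\;e_y(s),\qquad e_y(s)=\pm\cos(\pi(s-y))\,B_y(s).
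\end{equation}
For $g_\tau(t)=e^{\tau Nt}$ with $|\operatorname{Im}\tau|<\pi$,
\begin{equation}\label{eq:exp}
g_\tau(t)-Ig_\tau(t)=-\frac{\sin\pi s}{\pi}\,\Omega(e^\tau)\int_0^\infty\frac{r^s\,dr}{(1+r)Q(r)(r+e^\tau)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be a rational function without poles on $(-\infty,0]$, and take a contour in the cut plane around its poles. If $\zeta^{\sigma+1}H(\zeta)$ tends to zero at $0$ and at $\infty$, deforming the contour onto the cut gives
\begin{equation}\label{eq:cut}
\frac1{2\pi i}\oint\zeta^\sigma H(\zeta)\,d\zeta=\frac{\sin\pi\sigma}{\pi}\int_0^\infty r^\sigma H(-r)\,dr .
\end{equation}
Define
\begin{equation}\label{eq:chi}
\chi_y(s)=-\frac1{2\pi i}\oint\zeta^{s-y-\frac12}\frac{Q_y^+(-\zeta)}{\Omega(\zeta)}\,d\zeta
=1+\frac1{2\pi i}\oint\zeta^{s-y-\frac12}\frac{Q_y^-(-\zeta)}{\Omega(\zeta)}\,d\zeta .
\end{equation}
The two expressions agree because $Q(-\zeta)/\Omega(\zeta)=1/(1-\zeta)$. By the residue theorem, $\chi_y(Nt)$ lies in the complex span of $V_{m,n}$. Apply Eq.~\eqref{eq:cut} to the first expression for $0\le s\le y$, and to the second for $y<s\le N$. The result is $\chi_y(s)=\mathbf 1_{s>y}+e_y(s)$. Since $e_y$ vanishes at the integers, $g(0)+\sum_y\Delta_yg\,\chi_y$ interpolates $g$. Uniqueness follows by counting dimensions, and it implies that real data have real interpolants.

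Suppose that $\Omega(e^\tau)\ne0$, and take $\sigma=s$ and $H(\zeta)=\Omega(e^\tau)/(\Omega(\zeta)(\zeta-e^\tau))$ in Eq.~\eqref{eq:cut}. The left side is $g_\tau$ plus an element of the span. The right side vanishes at the nodes, so it equals $g_\tau-Ig_\tau$. This proves Eq.~\eqref{eq:exp}, and the remaining values of $\tau$ follow by continuity.
\end{proof}

The kernel is estimated by the exponential tilting used in Chernoff's bound.

\begin{lemma}\label{lem:ker}
For all $y$ and $0\le s\le N$,
\begin{align}
B_y(s)&\le\frac{W(s)}{W(y)}\min\Big\{1,\ \frac2{\sqrt m}+\frac1{|s-y|}\Big\},\label{eq:Bbound}\\
\max\{W(y-\tfrac12),W(y+\tfrac12)\}&\le K_y\,W(y),\qquad K_y\triangleq\Big(\frac{eN}{\min(y,N-y)}\Big)^{1/2}.\label{eq:K}
\end{align}
\end{lemma}
\begin{proof}
By the symmetry $(r,s,y)\mapsto(1/r,N-s,N-y)$, it suffices to prove Eq.~\eqref{eq:Bbound} with $Q_y^-$ and $s\ge y$. Let $r_y$ attain the supremum $W(y)$. For $r\le r_y$, the integrand in Eq.~\eqref{eq:B} is at most
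\[
r^{s-y}=\Big(\frac r{r_y}\Big)^{s-y}\frac{r_y^s}{Q(r_y)W(y)}\le\Big(\frac r{r_y}\Big)^{s-y}\frac{W(s)}{W(y)} .
\]
For $r>r_y$, we have $r^{-y}Q_y^-(r)\le r_y^{-y}Q(r_y)=1/W(y)$, so the integrand is at most $r^s/(Q(r)W(y))$. Both bounds are at most $W(s)/W(y)$. Since $d\varpi\le dr/r$, the first range contributes at most $W(s)/(W(y)(s-y))$. It remains to show that
\begin{equation}\label{eq:conc}
\int_0^\infty\frac{r^s}{Q(r)}\,d\varpi(r)\le\frac{2W(s)}{\sqrt m}.
\end{equation}
We may assume $m\ge2$ and, by continuity, $0<s<N$. Write $Q=(1+r)^{m-1}Q_0$. The function $\log Q_0$ is convex in $\log r$, so it lies above its tangent at $r_s$. Substitute $r=\tan^2\vartheta$ and $r_s=\tan^2\vartheta_s$. Stationarity at $r_s$ and Jensen's inequality give
\begin{align*}
\log\frac{r^s}{Q(r)W(s)}
&\le2(m-1)\Big[\sin^2\vartheta_s\log\frac{\sin\vartheta}{\sin\vartheta_s}+\cos^2\vartheta_s\log\frac{\cos\vartheta}{\cos\vartheta_s}\Big]\\
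&\le2(m-1)\log\cos(\vartheta-\vartheta_s)\le-(m-1)(\vartheta-\vartheta_s)^2 .
\end{align*}
As $d\varpi=(2/\pi)\,d\vartheta$, the integral in Eq.~\eqref{eq:conc} is at most $2W(s)/\sqrt{\pi(m-1)}$, which suffices.

For Eq.~\eqref{eq:K}, let $y\le N/2$, so that the maximum is $W(y-\frac12)$. The choice $r=y/N$ gives $W(y)\ge(y/(eN))^y$. Convexity of $\log W$ and $W(0)=1$ then give $W(y-\frac12)/W(y)\le W(y)^{-1/(2y)}\le K_y$.
\end{proof}

\subsection{Convergence and the Runge Threshold}
We call a sequence of triples $(m,n,T)$ satisfying Eq.~\eqref{eq:adm} an $(\alpha,\beta)$-sequence if $N\to\infty$, $m/N\to\alpha$, and $2n/(NT)\to\beta$. Necessarily $1-\alpha\le\beta\le1$. The period $T=1$ gives $\beta=1-\alpha$, and for $\alpha<1$ the critical period gives $\beta=1$. Define
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\alpha\,\psi(\theta)+\frac{1-\alpha}{2\pi\beta}\int_{-\pi\beta}^{\pi\beta}\psi(\theta-\varphi)\,d\varphi,
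\end{equation}
where the second term is omitted if $\alpha=1$. Lemma~\ref{lem:pot} applies to the zeros of $\Omega$, each given mass $1/N$. It shows that $N^{-1}\log|\Omega(e^{i\theta})|$ converges to $\Phi$ in the two senses stated there.

\begin{theorem}[Convergence]\label{th:conv}
For all $a,b>0$ there are $\alpha_0,C>0$ such that, if $m\le\alpha_0N$ and $g$ is holomorphic on $R_{a,b}$, then
\begin{equation}
\|g-Ig\|_W\le\Big(\frac{Cm}{N}\Big)^m\max_{R_{a,b}}|g| .
\end{equation}
\end{theorem}
\begin{proof}
We first bound the error for exponentials. Both $|1-r|$ and $(1+r)|\cos(\theta/2)|$ are lower bounds for $|r+e^{i\theta}|$. Using their geometric mean in Eq.~\eqref{eq:exp} gives, for almost all real $\theta$,
\begin{equation}\label{eq:imag}
\|g_{i\theta}-Ig_{i\theta}\|_W\le C\,|\Omega(e^{i\theta})|\,|\cos(\theta/2)|^{-1/2}+\Gamma\,\mathbf 1_{|\theta|>\pi}.
\end{equation}
For $|\theta|>\pi$ we have reduced $\theta$ modulo $2\pi$. This preserves the samples and changes the function by at most $2\le\Gamma W$.

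For $0<\zeta\le1$, each factor $|e^{ij\delta}-\zeta|$ is nondecreasing in $\delta$ up to $\delta_c=2\pi/(2n+1)$. Thus $|\Omega(\zeta)|\le(1-\zeta)^m(1-\zeta^{2n+1})$, and Eq.~\eqref{eq:exp} gives
\[
\|g_{-\sigma}-Ig_{-\sigma}\|_W\le(1+\sigma)(1-e^{-\sigma})^m,\qquad\sigma\ge0 .
\]

Let $|g|\le1$ on $R_{a,b}$, and apply Cauchy's formula on the boundary. On the lower side and on the left side, respectively, write
\[
\frac1{z-t}=iN\int_0^\infty e^{-i\theta Nz}g_{i\theta}(t)\,d\theta,\qquad
\frac1{t-z}=N\int_0^\infty e^{\sigma Nz}g_{-\sigma}(t)\,d\sigma .
\]
The other two sides follow by conjugation and by the symmetry $t\mapsto1-t$. Therefore
\begin{equation}\label{eq:master}
\|g-Ig\|_W\le CN\int_0^\infty e^{-aN\theta}\|g_{i\theta}-Ig_{i\theta}\|_W\,d\theta
+CN\int_0^\infty e^{-bN\sigma}(1+\sigma)(1-e^{-\sigma})^m\,d\sigma .
\end{equation}
No restriction on $m/N$ has been used so far. The second term is at most $C\,m!/(bN)^m$.

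Now let $m\le N/2$ and $0\le\theta\le1$. Compare the angles $\varphi_j=j\delta-\theta$ with $\varphi_j'=(\delta_c/\delta)\varphi_j$. The latter are equidistant on the circle, so $\sum_j\psi(\varphi'_j)\le\log2$. Moreover, $|\varphi'_j|\le\pi+2$ and $0\le|\varphi'_j|-|\varphi_j|\le(\pi+2)m/N$, while $\psi'\ge-1$ on $(0,\pi+2]$. Hence $|\Omega(e^{i\theta})|\le2e^{6m}\theta^m$. The range $\theta\le1$ therefore contributes at most $(Cm/N)^m$ to Eq.~\eqref{eq:master}.

If $m/N\to0$, then $\Phi=0$, and Lemma~\ref{lem:pot} gives $\limsup N^{-1}\log\Gamma\le0$. We can thus choose $\alpha_0\le\frac12$ so that $\Gamma\le e^{aN/2}$ whenever $m\le\alpha_0N$. Since $|\Omega|\le\Gamma$ on the circle, the range $\theta>1$ contributes at most $CNe^{-aN/2}\le Ce^{-aN/4}\le C(4m/(aN))^m$.
\end{proof}

For a fixed fraction $\alpha>0$, the function $\Phi$ is continuous on $(0,\pi]$ and tends to $-\infty$ at $0$. We can therefore define
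\begin{equation}\label{eq:astar}
\kappa(a)=\max_{0<\theta\le\pi}\big(\Phi(\theta)-a\theta\big),\qquad
a_*(\alpha,\beta)=\max_{0<\theta\le\pi}\frac{\Phi(\theta)}{\theta}.
\end{equation}
We have $a_*>0$, because $\Phi$ is even, has mean zero, and is not identically zero. The sign of $\kappa(a)$ is that of $a_*-a$.

\begin{theorem}[Runge Threshold]\label{th:runge}
Along any $(\alpha,\beta)$-sequence with $\alpha>0$, the following hold.
\begin{enumerate}
\item[(i)] If $a>a_*$ and $b>0$, then $\|g-Ig\|_W\le Ce^{-cN}\max_{R_{a,b}}|g|$ for all $g$ holomorphic on $R_{a,b}$.
\item[(ii)] For every $a>0$,
\[
\lim\frac1N\log\sup_g\|g-Ig\|_\infty=\kappa(a),
\]
where $g$ ranges over the holomorphic functions bounded by $1$ in the strip $|\operatorname{Im}z|<a$.
\item[(iii)] If $a<a_*$, there is a bounded holomorphic $g$ in this strip, real on the real axis, for which the sequence $\int_0^{1/N}Ig\,dt$ is unbounded.
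\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pot} and compactness give $\max_{0\le\theta\le\pi}|\Omega(e^{i\theta})|e^{-aN\theta}\le e^{N(\kappa(a)+o(1))}$. The range $\theta>\pi$ contributes at most $CN\,\Omega(-1)e^{-aN\pi}$ to Eq.~\eqref{eq:master}. By Eq.~\eqref{eq:imag}, the first term of Eq.~\eqref{eq:master} is thus at most $e^{N(\kappa(a)+o(1))}$. The second term decays geometrically, because $\sup_{\sigma>0}e^{-bN\sigma/2}(1-e^{-\sigma})^m$ does. This proves (i). The second term is also at most $C\,m!/(bN)^m$, whose exponential rate tends to $-\infty$ as $b\to\infty$. Taking long rectangles with half-height close to $a$ proves the upper bound in (ii).

For the lower bound, integrate Eq.~\eqref{eq:exp} over the first cell, with $\tau=i\theta$ and $0<\theta<\pi$. Since $-\operatorname{Im}(r+e^{i\theta})^{-1}\ge(1+r)^{-2}\sin\theta$,
\begin{equation}\label{eq:low}
N\Big|\int_0^{1/N}(g_{i\theta}-Ig_{i\theta})\,dt\Big|
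\ge\frac{2\sin\theta}{\pi^2}\,|\Omega(e^{i\theta})|\int_0^1\frac{r\,dr}{(1+r)^{N+3}}
\ge\frac{c\sin\theta}{N^2}\,|\Omega(e^{i\theta})| .
\end{equation}
The function $e^{-aN\theta}g_{i\theta}$ is bounded by $1$ in the strip. On a compact subinterval of $(0,\pi)$, the maximum of $N^{-1}\log|\Omega(e^{i\theta})|-a\theta$ is at least its mean. That mean converges to the mean of $\Phi(\theta)-a\theta$, which is arbitrarily close to $\kappa(a)$ for a suitable interval. This proves (ii).

If $a<a_*$, the same argument shows that the functionals $g\mapsto\int_0^{1/N}Ig\,dt$ have unbounded norms on the bounded holomorphic functions in the strip. The uniform boundedness principle gives a function on which they are unbounded. It has the form $g_1+ig_2$ with $g_1,g_2$ bounded, holomorphic, and real on the real axis. One of these two functions proves (iii).
\end{proof}

\begin{corollary}\label{cor:iff}
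Along a sequence satisfying Eq.~\eqref{eq:adm} with $N\to\infty$, the interpolants $Ig$ converge uniformly to $g$ for every $g$ analytic on $[0,1]$ if and only if $m/N\to0$.
\end{corollary}
\begin{proof}
Sufficiency follows from Thm.~\ref{th:conv}. If $m/N\not\to0$, pass to an $(\alpha,\beta)$-subsequence with $\alpha>0$ and apply Thm.~\ref{th:runge}(iii).
\end{proof}

\begin{remark}\label{rem:const}
At the critical period, $\Phi=\alpha\psi$ and $a_*=0.2627\ldots\times\alpha$. The case $\alpha=1$ recovers the half-height of Runge's classical region for an interval of unit length.
\end{remark}

\subsection{Conditioning and the Choice of Period}
Let $\Lambda(t)$ be the largest value of $|Ig(t)|$ for nodal data bounded by $1$. Its maximum is the Lebesgue constant.

\begin{theorem}\label{th:leb}
There is an absolute constant $c>0$ such that
\begin{equation}
cN^{-3}\,\Gamma\le\|\Lambda\|_\infty\le1+N\Gamma,\qquad
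\Gamma=2^m\prod_{|j|\le n}2\cos\frac{\pi j}{NT}.
\end{equation}
The factor $\Gamma$ is smallest at $T=T_c$, where $\Gamma=2^{m+1}$. At that period, $\Lambda(t)\le1+4N$ whenever $(m-1)/2\le Nt\le N-(m-1)/2$.
\end{theorem}
\begin{proof}
Equations~\eqref{eq:rep} and~\eqref{eq:Bbound}, with $W(y)\ge2/\Gamma$, give $\Lambda(t)\le1+N\Gamma W(s)$. For the lower bound, use Eq.~\eqref{eq:low} with $\theta=\pi-1/(N+1)$. Since $\Omega(-r)$ has degree $N+1$ and nonnegative coefficients, $|\Omega(e^{i\theta})|\ge\Gamma\cos1$.

Each cosine in the product is nondecreasing in $T$. At $T=T_c$ we have $Q=(1+r)^{m-1}(1+r^{2n+1})$. Thus $\Gamma=2^{m+1}$, and $1+r\ge2\sqrt r$ gives $W(s)\le2^{1-m}$ on the stated interval.
\end{proof}

At the critical period, an error bound $(C\alpha)^m$ is therefore obtained at the cost of an amplification $2^m$, up to powers of $N$. The ratio of digits lost to digits gained tends to zero with $\alpha$. This statement concerns nodal values. The Bernstein and Fourier coefficients themselves can be far more sensitive.

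\subsection{Stability of Collocation}
Let $Sg(t)=\int_{1/2}^tg$. At the nodes, increments of $Sg^\flat$ are those of the trapezoidal rule. The next estimate holds no matter how large the Lebesgue constant is.

\begin{lemma}\label{lem:trap}
There is an absolute constant $C_1$ such that $\|S(Ig-g^\flat)\|_W\le C_1m^{-1/2}\|g\|_W$.
\end{lemma}
\begin{proof}
On each side of $y$, an antiderivative of $e_y$ is
\[
A_y(s)=\pm\int_0^\infty r^{s-y}\,\frac{Q_y^\pm(r)}{Q(r)}\,
\frac{\log r\,\cos\pi(s-y)+\pi\sin\pi(s-y)}{\pi^2+\log^2r}\,d\varpi(r).
\]
Its two one-sided values at $y$ differ by $\int\log r\,(\pi^2+\log^2r)^{-1}d\varpi$. This integral vanishes by the symmetry $r\mapsto1/r$. Thus $A_y$ is an antiderivative on all of $[0,N]$, and $|A_y|\le B_y/\pi$. Equation~\eqref{eq:rep} gives
\[
|S(Ig-g^\flat)(t)|\le\frac1{\pi N}\sum_y|\Delta_yg|\,\big(B_y(s)+B_y(N/2)\big).
\]
By Eq.~\eqref{eq:K}, $|\Delta_yg|\le2K_yW(y)\|g\|_W$. Using Eq.~\eqref{eq:Bbound} and $W(N/2)\le W(s)$, we obtain
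\[
\|S(Ig-g^\flat)\|_W\le\frac{4\|g\|_W}{\pi N}\,\max_{s}\sum_yK_y\Big(\frac2{\sqrt m}+\min\Big\{1,\frac1{|s-y|}\Big\}\Big).
\]
Here $\sum_yK_y\le CN$. H\"older's inequality with exponents $3$ and $3/2$ bounds the remaining part of the sum by $C\sqrt N$. The claim follows because $m\le N$.
\end{proof}

\begin{theorem}[Stability of Collocation]\label{th:stab}
Let $\bz:[0,1]\to\mathbb C^d$ solve $\dot\bz=\bG(t,\bz)$. Suppose that $\bG$ is continuous, and $L$-Lipschitz in its second argument, in the closed tube of radius $\varrho$ around $\bz$. There is an integer $m_0$, depending only on $L>0$, such that for $m\ge m_0$ the equations
\begin{equation}\label{eq:col}
\bz_N\in V_{m+1,n}^d,\qquad \bz_N(\tfrac12)=\bz(\tfrac12),\qquad
\dot\bz_N(t_k)=\bG(t_k,\bz_N(t_k)),\quad k=0,\dots,N,
\end{equation}
have at most one solution in the tube. If $e^{2L}\|\dot\bz-I\dot\bz\|_W\le\varrho$, this solution exists, and
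\begin{equation}
\|\bz_N-\bz\|_W\le e^{2L}\|\dot\bz-I\dot\bz\|_W .
\end{equation}
\end{theorem}
\begin{proof}
Differentiation maps $V_{m+1,n}$ onto $V_{m,n}$. Hence Eq.~\eqref{eq:col} says that $\by=\bz_N-\bz$ is a fixed point of
\[
\mathcal T\by=SI\big[\bG(\cdot,\bz+\by)-\bG(\cdot,\bz)\big]+S(I\dot\bz-\dot\bz).
\]
Following Bielecki's device, let $\|g\|_*=\|e^{-4L|t-1/2|}g\|_W$, so that $\|g\|_*\le\|g\|_W\le e^{2L}\|g\|_*$.

Consider the integral $Sg^\flat(t)$. Except on a final interval of length at most $1/(2N)$, the nearest node lies between $\frac12$ and $t$, and its weight is at most $W(Nt)$. On the final interval its weight is at most $\sqrt{2eN}\,W(Nt)$, by Eq.~\eqref{eq:K}. Together with Lemma~\ref{lem:trap}, this gives
\[
\|SIg\|_*\le\Big[e^{2L/N}\Big(\frac1{4L}+\sqrt{\frac e{2N}}\Big)+\frac{C_1e^{2L}}{\sqrt m}\Big]\|g\|_*\le\frac{\|g\|_*}{2L}
\]
for $m\ge m_0(L)$. Therefore $\mathcal T$ has Lipschitz constant $\frac12$ in $\|\cdot\|_*$ on the continuous functions with $\|\by\|_\infty\le\varrho$. This proves uniqueness.

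Let $\varepsilon=\|\dot\bz-I\dot\bz\|_W$. Since $W$ is nondecreasing away from the middle, $\|\mathcal T\mathbf 0\|_*\le\varepsilon/2$. On the ball $\|\by\|_*\le\varepsilon$ we have $\|\by\|_\infty\le\|\by\|_W\le e^{2L}\varepsilon\le\varrho$. Thus $\mathcal T$ is a contraction of this ball into itself.
\end{proof}

\begin{remark}\label{rem:hol}
Suppose that $\bG$ is holomorphic in its second argument, that $\bG$ and $\bz$ depend holomorphically on parameters, and that the hypotheses hold uniformly. Then $\bz_N$ is holomorphic in the parameters, because the iterates $\mathcal T^j\mathbf 0$ are holomorphic and converge uniformly. It is real when the data are real.
\end{remark}

\section{Optimal Motion Planning Problem}
\label{sec:primal}
This section formulates a direct transcription on the uniform grid and states its convergence.

\subsection{Problem Formulation}
\begin{problem}[Problem $P$]
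Over $\bx:[0,1]\to\mathbb R^{d_x}$ and $\bu:[0,1]\to\mathbb R^{d_u}$, minimize
\[
E(\bx(0),\bx(1))+\int_0^1F(t,\bx,\bu)\,dt
\]
subject to $\dot\bx=\bff(t,\bx,\bu)$, $\ \be(\bx(0),\bx(1))=\mathbf 0\in\mathbb R^{d_e}$, and $\bh(t,\bx,\bu)\le\mathbf 0$.
\end{problem}

Define the weights $w_k$ by $\sum_kw_kg(t_k)=\int_0^1Ig\,dt$. Choose any $0\le n_u\le m$, and let $\mathcal U=V_{m,n_u}$, with the same period $T$.

\begin{problem}[Problem $P_N$]
Over $\bx\in V_{m+1,n}^{d_x}$ and $\bu\in\mathcal U^{d_u}$, minimize
\[
J_N=E(\bx(0),\bx(1))+\sum_{k=0}^Nw_kF(t_k,\bx(t_k),\bu(t_k))
\]
subject to $\be(\bx(0),\bx(1))=\mathbf 0$ and, for $k=0,\dots,N$,
\[
\dot\bx(t_k)=\bff(t_k,\bx(t_k),\bu(t_k)),\qquad \bh(t_k,\bx(t_k),\bu(t_k))\le\mathbf 0 .
\]
\end{problem}

\begin{remark}
The functions $F$, $\bff$, and $\bh$ are evaluated only at the equidistant nodes. Problem $P_N$ differs from the transcription in~\cite{mudrik} in three ways. The constraints are not relaxed, the weights are interpolatory, and the control has at most $m$ harmonics. The last restriction is made because interpolatory weights need not be positive, and an optimizer with a free control value at every node could exploit a negative weight.
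\end{remark}

\subsection{Analysis}
Let $\mathcal H=F+\bl^T\bff$ and $\ell=E+\bn^T\be$. Subscripts denote partial derivatives. With inactive path constraints, the first-order conditions of the PMP are
\begin{gather}
\dot\bx=\bff,\qquad \dot\bl^T=-\mathcal H_{\bx},\qquad \mathcal H_{\bu}=\mathbf 0,\label{eq:pmp}\\
\be=\mathbf 0,\qquad \bl^T(0)=-\ell_{\bx(0)},\qquad \bl^T(1)=\ell_{\bx(1)} .\label{eq:bc}
\end{gather}
Both of our assumptions concern only the continuous problem.

\begin{assumption}[Analyticity]\label{as:an}
Equations~\eqref{eq:pmp}--\eqref{eq:bc} have a solution $(\bx^*,\bu^*,\bl^*,\bn^*)$ with $\bu^*$ continuous. Near this solution, $E,\be,F,\bff$ are real analytic and $\bh$ is continuous. Along it, $\bh<\mathbf 0$ and $\mathcal H_{\bu\bu}$ is positive definite on $[0,1]$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
Consider the variations $(\by,\bv)$ with $\bv\in L^2$ and $\dot\by=\bff_{\bx}\by+\bff_{\bu}\bv$ along this solution. The map $(\by,\bv)\mapsto\be_{\bx(0)}\by(0)+\be_{\bx(1)}\by(1)$ is onto $\mathbb R^{d_e}$. On its kernel, for some $c>0$,
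\begin{equation}\label{eq:coer}
\nabla^2\ell\,[\by(0),\by(1)]+\int_0^1\nabla^2_{(\bx,\bu)}\mathcal H\,[\by,\bv]\,dt\ge c\,\big(|\by(0)|^2+\|\bv\|_2^2\big),
\end{equation}
where the brackets denote the quadratic forms of the Hessians.
\end{assumption}

By the implicit function theorem, $\mathcal H_{\bu}=\mathbf 0$ defines an analytic law $\bu=\mathbf k(t,\bz)$ near the graph of $\bz^*=(\bx^*,\bl^*)$. Equation~\eqref{eq:pmp} then becomes an analytic system $\dot\bz=\bG(t,\bz)$. In particular, $\bx^*$, $\bu^*$, and $\bl^*$ are analytic on $[0,1]$. Their complex singularities may lie arbitrarily close to the interval.

\begin{theorem}[Geometric Convergence]\label{th:primal}
Under Assumptions~\ref{as:an} and~\ref{as:reg}, there are positive constants $\alpha_0,m_0,c,C,\rho,\eta$, depending only on the problem and the extremal, with the following property. Whenever Eq.~\eqref{eq:adm} holds and $m_0\le m\le\alpha_0N$, Problem $P_N$ has a strict local minimizer $(\bx_N,\bu_N)$ such that
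\begin{equation}
\|\bx_N-\bx^*\|_\infty+\|\bu_N-\bu^*\|_\infty\le Ce^{-cm}.
\end{equation}
It satisfies the path constraints at every $t\in[0,1]$. It is the unique minimizer among the feasible pairs with $\|\bx-\bx^*\|_\infty<\eta$ and $\max_{\El_\rho}|\bu-\bu^*|<\eta$.
\end{theorem}

Appendix~\ref{app:primal} contains the proof. If $m/N\to\alpha\in(0,\alpha_0)$, the error decays geometrically in the number of nodes.

\section{Necessary Conditions for Optimal Motion Planning}
\label{sec:dual}
Costates can be obtained by dualizing Problem $P_N$ or by collocating the PMP. This section shows that both routes converge.

\subsection{Problem Formulation}
\subsubsection{KKT Multipliers of Problem $P_N$}
The path constraints are inactive at $(\bx_N,\bu_N)$. The Karush--Kuhn--Tucker (KKT) conditions therefore state that
\begin{equation}\label{eq:lag}
\mathcal L_N=J_N+\bn_N^T\be(\bx(0),\bx(1))+\sum_{k=0}^N\bar\bl_k^T\big(\bff(t_k,\bx(t_k),\bu(t_k))-\dot\bx(t_k)\big)
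\end{equation}
is stationary in $(\bx,\bu)$. We do not divide the multipliers by the weights. The covector map instead sends $(\bar\bl_k)$ to the unique $\bl_N\in\mathcal U^{d_x}$ with the same moments:
\begin{equation}\label{eq:cmap}
\int_0^1\bl_N^T\bp\,dt=\sum_{k=0}^N\bar\bl_k^T\bp(t_k)\qquad\text{for all }\bp\in\mathcal U^{d_x}.
\end{equation}

\subsubsection{Collocation of the PMP}
\begin{problem}[Problem $P_{\lambda N}$]
Find $\hat\bz_N\in V_{m+1,n}^{2d_x}$ and $\hat\bn_N\in\mathbb R^{d_e}$ that satisfy Eq.~\eqref{eq:bc}, and that satisfy $\dot\bz=\bG(t,\bz)$ at every node. The control is $\hat\bu_N(t)=\mathbf k(t,\hat\bz_N(t))$.
\end{problem}

\subsection{Analysis of the Dual Problems}
\begin{theorem}[Covector Mapping]\label{th:cov}
In the setting of Thm.~\ref{th:primal}, the KKT multipliers of $(\bx_N,\bu_N)$ exist and are unique, and
\begin{equation}
\|\bl_N-\bl^*\|_\infty+|\bn_N-\bn^*|\le Ce^{-cm}.
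\end{equation}
\end{theorem}

Appendix~\ref{app:cov} contains the proof. For Problem $P_{\lambda N}$, convergence holds all the way to the Runge threshold.

\begin{theorem}\label{th:ind}
Let Assumptions~\ref{as:an} and~\ref{as:reg} hold. In each case below, Problem $P_{\lambda N}$ has exactly one solution in a fixed uniform neighborhood of $(\bz^*,\bn^*)$, and
\[
\|\hat\bz_N-\bz^*\|_\infty+\|\hat\bu_N-\bu^*\|_\infty+|\hat\bn_N-\bn^*|\le C\varepsilon_N .
\]
\begin{enumerate}
\item[(i)] The orders satisfy $m_0\le m\le\alpha_0N$, with $m_0$ and $\alpha_0$ depending on the problem and the extremal. Here $\varepsilon_N=(Cm/N)^m$.
\item[(ii)] The orders follow an $(\alpha,\beta)$-sequence with $\alpha>0$, and $N$ is large. For some $a>a_*(\alpha,\beta)$ and $b>0$, $\bz^*$ extends holomorphically to $R_{a,b}$, and $\bG$ extends holomorphically to a neighborhood of its graph over $R_{a,b}$. Here $\varepsilon_N=e^{-cN}$.
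\end{enumerate}
\end{theorem}

Appendix~\ref{app:ind} contains the proof.

\begin{corollary}[Sharpness]
Consider a sequence satisfying Eq.~\eqref{eq:adm} with $m\to\infty$. Problem $P_N$ has local minimizers whose states converge uniformly to $\bx^*$, for every problem satisfying Assumptions~\ref{as:an} and~\ref{as:reg}, if and only if $m/N\to0$. The same holds for the solutions of Problem $P_{\lambda N}$. The threshold $a_*$ in Thm.~\ref{th:ind}(ii) cannot be lowered.
\end{corollary}
\begin{proof}
Sufficiency follows from Thms.~\ref{th:primal} and~\ref{th:ind}(i). Along an $(\alpha,\beta)$-subsequence with $\alpha>0$, take any $a<a_*$ and the function $g$ of Thm.~\ref{th:runge}(iii). The problem of minimizing $\int_0^1u^2dt$ subject to $\dot x=g(t)$ and $x(0)=0$ satisfies both assumptions, and its data are holomorphic in the strip. Both discretizations force the state at $t_1$ to equal $\int_0^{1/N}Ig\,dt$, which is unbounded.
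\end{proof}

\section{Examples}
\label{sec:ex}
The numbers in this section are evaluations of the formulas above. No simulations are reported.

\subsection{Disturbance Rejection}
Consider the minimum-effort transfer of a double integrator $\ddot x=u+g(t)$ between given states, as in~\cite{mudrik}. Both assumptions hold for every analytic disturbance $g$. The theorems thus cover a sinusoid of any frequency, whether or not it belongs to the basis.

Now take Runge's function $g(t)=1/(1+25(2t-1)^2)$, whose poles are $\frac12\pm\frac i{10}$. Its polynomial interpolants at equidistant nodes diverge. At the critical period, Remark~\ref{rem:const} gives $a_*<\frac1{10}$ for $0<\alpha\le0.38$. For these fractions, the mixed interpolants of $g$ and the solutions of Problem $P_{\lambda N}$ converge geometrically.

\subsection{An Orbit Sampled at the Sensor Rate}
The observer in~\cite{mudrik} is sampled at 10~Hz for 60~s and orbits at 0.3~rad/s. Its no-fly constraint is active, so our optimal control theorems do not apply to that problem. We use its circular motion only to illustrate interpolation and the choice of period.

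Here $N=600$, and the motion is $g_{i\theta}$ with $\theta=0.03$. Take $m=8$ and $n=296$. The critical period is 59.3~s, and at that period Eq.~\eqref{eq:exp} gives
\[
\|g_{i\theta}-Ig_{i\theta}\|_\infty\le\frac{2\,(2\sin(\theta/2))^m}{\pi\cos(\theta/2)}<5\times10^{-13}.
\]
The amplification factor of Thm.~\ref{th:leb} is $\Gamma=512$. With a period of 60~s, equal to the horizon, it is $\Gamma\approx3.2\times10^{15}$.

\section{Conclusions}
With one node per coefficient, mixed Bernstein-Fourier interpolation on a uniform grid converges for all analytic functions exactly when the Bernstein order is a vanishing fraction of the number of nodes. For a fixed fraction, Eq.~\eqref{eq:astar} gives the exact rate and the Runge threshold in a strip. Nonlinear collocation inherits the weighted interpolation error despite the exponential growth of the Lebesgue constant. For regular analytic extremals and a sufficiently small fixed fraction, this yields a direct method whose states, controls, and costates converge geometrically.

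The optimal control results are local, hold in exact arithmetic, and require inactive path constraints. Junctions of active constraints generally destroy analyticity, so treating them would require splitting the horizon. That extension and a floating-point analysis of Problem $P_N$ at the critical period remain open.

\appendix
\section{Proof of Thm.~\ref{th:primal}}
\label{app:primal}
We begin with a growth estimate for the control space.

\begin{lemma}\label{lem:grow}
There is an absolute constant $C_0$ such that, for $\frac23\le T\le1$, $0\le\rho\le1$, and every $v$ in the complex span of $V_{m,m}$,
\[
\max_{\El_\rho}|v|\le C_0\,m\,e^{C_0\rho m}\|v\|_2 .
\]
\end{lemma}
\begin{proof}
The function $v(Tt)$ equals its own interpolant for the orders $(m,m)$ and period $1$. For these orders, the zeros of $\Omega$ lie on the arc $|\arg\zeta|\le2\pi/3$ of the unit circle. In Eq.~\eqref{eq:chi} we can therefore use the boundary of the fixed sector $\frac12\le|\zeta|\le2$, $|\arg\zeta|\le5\pi/6$. This gives $|\chi_y(s)|\le C^m$ for complex $|s|\le6m$. Hence $\max_{\El_1}|v|\le C^m\|v\|_\infty$.

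Hadamard's three-circle theorem, applied to $v((2+\zeta+\zeta^{-1})/4)$, now gives $\max_{\El_\rho}|v|\le C^{\rho m}\|v\|_\infty$. The boundary of $\El_{1/m}$ is at distance at least $1/(4m^2)$ from $[0,1]$. Cauchy's estimate gives $\|\dot v\|_\infty\le Cm^2\|v\|_\infty$, and so $\|v\|_\infty\le Cm\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:primal}]
The proof has four steps. We reduce Problem $P$ to the control and the midpoint state, compare it with the reduced discrete problem, find a stationary point, and prove that this point is a minimizer. We take $\alpha_0\le\frac13$, so that $T\ge\frac23$, and we enlarge $m_0$ as needed.

\paragraph{Step 1)}
For a triple $\bq=(\bxi,\bv,\bp)$ consisting of a vector and two continuous functions, all uniformly small, let $\bx[\bq]$ solve
\begin{equation}\label{eq:par}
\dot\bx=\bff(t,\bx,\bu^*+\bv)+\bp,\qquad \bx(\tfrac12)=\bx^*(\tfrac12)+\bxi .
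\end{equation}
Let $\mathcal M(\bq)=(\mathcal J(\bq),\mathcal C(\bq))$ be the resulting cost and value of $\be$. The map $\mathcal M$ is holomorphic. We measure its derivatives in the Hilbert norm $\|\bq\|^2=|\bxi|^2+\|\bv\|_2^2+\|\bp\|_2^2$. The variational equations and Gronwall's inequality show that $D\mathcal M$ and $D^2\mathcal M$ are bounded, and that
\begin{equation}\label{eq:lip}
\|D^2\mathcal M(\bq)-D^2\mathcal M(\mathbf 0)\|\le C\big(|\bxi|+\|\bv\|_\infty+\|\bp\|_\infty\big).
\end{equation}
Integration by parts with Eqs.~\eqref{eq:pmp}--\eqref{eq:bc} gives
\begin{equation}\label{eq:grad}
D(\mathcal J+\bn^{*T}\mathcal C)(\mathbf 0)[\bxi,\bv,\bp]=\int_0^1\bl^{*T}\bp\,dt .
\end{equation}
On the real triples with $\bp=\mathbf 0$, set $\mathcal B=D^2(\mathcal J+\bn^{*T}\mathcal C)(\mathbf 0)$ and $\mathcal D=D\mathcal C(\mathbf 0)$. The form $\mathcal B$ is the left side of Eq.~\eqref{eq:coer}, and $|\by(\frac12)|\le C(|\by(0)|+\|\bv\|_2)$. By Assumption~\ref{as:reg}, $\mathcal D$ is onto and $\mathcal B$ is coercive on its kernel. Splitting $\bq$ along the kernel and its orthogonal complement shows that, for a large fixed $K$,
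\begin{equation}\label{eq:aug}
\mathcal B[\bq,\bq]+K|\mathcal D\bq|^2\ge c\|\bq\|^2 .
\end{equation}

\paragraph{Step 2)}
Choose $0<\gamma\le1$ so that the extremal is holomorphic on $\El_{2\gamma}$. Let $\tilde\bu$ and $\tilde\bl$ be the degree-$m$ approximations of $\bu^*$ and $\bl^*$ from Lemma~\ref{lem:cheb}. Fix $0<\rho\le\gamma$ so small that $C_0\rho\le\gamma/20$ and that $\bff$ and $F$ are holomorphic near the graph of $(\bx^*,\bu^*)$ over $\El_\rho$. Put $r=e^{-\gamma m/10}$.

For a small fixed $\eta$, let $\mathcal N$ be the set of complex triples with $|\bxi|<2\eta$ for which $\bv$ and $\bp$ have components in the complex span of $\mathcal U$ and have modulus less than $2\eta$ on $\El_\rho$. By Lemma~\ref{lem:grow}, $\mathcal N$ contains the ball $\|\bq\|\le r$ of this finite-dimensional space when $m$ is large.

For $\bq\in\mathcal N$, replace $\bu^*$ by $\tilde\bu$ in Eq.~\eqref{eq:par}, and append a state whose derivative is $F$. Picard iteration along rays from $\frac12$ shows that the solution extends holomorphically to the interior of $\El_\rho$. Its derivative is bounded there, uniformly in $\bq$ and $m$. Apply Thm.~\ref{th:conv} on a fixed rectangle inside $\El_\rho$, and choose $\alpha_0$ so small that $(Cm/N)^m\le e^{-\gamma m}=r^{10}$. Theorem~\ref{th:stab} then gives a collocation solution $\bx_N[\bq]$, which is unique in a tube of fixed radius and holomorphic in $\bq$ by Remark~\ref{rem:hol}.

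The increment of the appended state over $[0,1]$ is the quadrature sum in $J_N$. Let $\mathcal M_N=(\mathcal J_N,\mathcal C_N)$ be the values of $J_N$ and $\be$ at $(\bx_N[\bq],\tilde\bu+\bv)$. Since $\|\tilde\bu-\bu^*\|_\infty\le Cr^{10}$,
\begin{equation}\label{eq:close}
\|\bx_N[\bq]-\bx[\bq]\|_\infty+|\mathcal M_N(\bq)-\mathcal M(\bq)|\le Cr^{10},\qquad\bq\in\mathcal N .
\end{equation}
Cauchy's estimates, whose constants do not depend on the dimension, give
\begin{equation}\label{eq:der}
\|D^j(\mathcal M_N-\mathcal M)(\bq)\|\le Cr^8,\qquad j=0,1,2,\quad\|\bq\|\le r/2 .
\end{equation}

\paragraph{Step 3)}
Let $X_N=\mathbb R^{d_x}\times\mathcal U^{d_u}\times\{\mathbf 0\}$. For $\bq\in X_N$ and $\bn\in\mathbb R^{d_e}$, define
\[
\Psi(\bq,\bn)=\Big(\nabla\big(\mathcal J_N+(\bn^*+\bn)^T\mathcal C_N\big)(\bq),\ \mathcal C_N(\bq)\Big),\qquad
\mathcal K(\bq,\bn)=(\mathcal B\bq+\mathcal D^*\bn,\ \mathcal D\bq),
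\]
where the gradient, $\mathcal B$, and the adjoint are taken on $X_N$.

Polynomials are dense in $L^2$, and $\mathcal D$ has finite-dimensional range. Hence $\mathcal D$ has a fixed right inverse with values in $X_N$ for all large $m$. The system $\mathcal K(\bq,\bn)=(\mathbf a,\mathbf b)$ is equivalent to
\[
(\mathcal B+K\mathcal D^*\mathcal D)\bq+\mathcal D^*\bn=\mathbf a+K\mathcal D^*\mathbf b,\qquad\mathcal D\bq=\mathbf b .
\]
Its leading block is bounded, and is uniformly positive by Eq.~\eqref{eq:aug}. The right inverse makes the Schur complement uniformly positive as well. Thus $\|\mathcal K^{-1}\|\le C$.

Equations~\eqref{eq:grad} and~\eqref{eq:der} give $\|\Psi(\mathbf 0,\mathbf 0)\|\le Cr^8$. Equations~\eqref{eq:lip} and~\eqref{eq:der} and Lemma~\ref{lem:grow} give $\|D\Psi-\mathcal K\|\le Cmr$ on the ball of radius $r/2$. For large $m$, the map $\mathrm{id}-\mathcal K^{-1}\Psi$ is therefore a contraction of this ball into itself. Its fixed point $(\bq_N,\bn_N-\bn^*)$ is a zero of $\Psi$, and
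\begin{equation}\label{eq:qN}
\|\bq_N\|+|\bn_N-\bn^*|\le Cr^8 .
\end{equation}
Set $\bx_N=\bx_N[\bq_N]$ and $\bu_N=\tilde\bu+\bv_N$. By Lemma~\ref{lem:grow} and Eq.~\eqref{eq:close}, their uniform errors are at most $Cmr^8\le Ce^{-\gamma m/2}$. In particular, $\bh(t,\bx_N,\bu_N)<\mathbf 0$ on $[0,1]$, so the pair is feasible. Lemma~\ref{lem:grow} also shows that it lies in the open neighborhood specified in the theorem.

\paragraph{Step 4)}
Let $(\bx,\bu)$ be a feasible pair in that neighborhood, with cost at most that of $(\bx_N,\bu_N)$. Then
\[
\bq=\big(\bx(\tfrac12)-\bx^*(\tfrac12),\ \bu-\tilde\bu,\ \mathbf 0\big)\in\mathcal N .
\]
For small $\eta$, uniqueness in the tube gives $\bx=\bx_N[\bq]$. Equations~\eqref{eq:close} and~\eqref{eq:qN} yield $|\mathcal C(\bq)|\le Cr^{10}$ and $\mathcal J(\bq)\le\mathcal J(\mathbf 0)+Cr^8$. On the other hand, for small $\eta$, Eqs.~\eqref{eq:lip}--\eqref{eq:aug} and Taylor's formula give
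\[
\mathcal J(\bq)+\bn^{*T}\mathcal C(\bq)+\tfrac K2|\mathcal C(\bq)|^2\ge\mathcal J(\mathbf 0)+c\|\bq\|^2 .
\]
Hence $\|\bq\|\le Cr^4<r/2$.

On the ball of radius $r/2$ in $X_N$, the Hessian of $\mathcal J_N+\bn_N^T\mathcal C_N+\frac K2|\mathcal C_N|^2$ is within $Cmr$ of $\mathcal B+K\mathcal D^*\mathcal D$. This function is therefore strictly convex on the ball. It is stationary at $\bq_N$, and it equals $\mathcal J_N$ at feasible points. Hence $\bq=\bq_N$.
\end{proof}

\section{Proof of Thm.~\ref{th:cov}}
\label{app:cov}
\begin{proof}
We keep the notation of Appendix~\ref{app:primal}. Consider the map that sends $\bx\in V_{m+1,n}^{d_x}$ to $\bx(\frac12)$ and the $N+1$ collocation residuals. Its Jacobian at $(\bx_N,\bu_N)$ is square. It is injective by the uniqueness part of Thm.~\ref{th:stab}, applied to the zero solution of $\dot\by=\bff_{\bx}(t,\bx_N,\bu_N)\by$. The linearized collocation constraints are therefore onto, and their kernel is parametrized by $X_N$.

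On this kernel, the linearized endpoint constraint is $D\mathcal C_N(\bq_N)$. It is onto because it is within $Cr^8$ of $\mathcal D$. The gradients of the active constraints are thus linearly independent, so the multipliers exist and are unique. Restricting stationarity to the kernel identifies the endpoint multiplier with the vector $\bn_N$ in Eq.~\eqref{eq:qN}.

Now vary $\bp\in\mathcal U^{d_x}$ with $\bxi_N$ and $\bv_N$ fixed. Along $\bx_N[\bxi_N,\bv_N,\bp]$ we have $\bff-\dot\bx=-\bp$ at the nodes. Hence Eq.~\eqref{eq:lag} becomes
\[
\mathcal L_N=\mathcal J_N+\bn_N^T\mathcal C_N-\sum_k\bar\bl_k^T\bp(t_k).
\]
Since $\mathcal L_N$ is stationary in $\bx$, the derivative of this expression at $\bp=\mathbf 0$ vanishes. By Eq.~\eqref{eq:cmap},
\[
\int_0^1\bl_N^T\bp\,dt=D(\mathcal J_N+\bn_N^T\mathcal C_N)(\bq_N)[\mathbf 0,\mathbf 0,\bp].
\]
Compare this identity with Eq.~\eqref{eq:grad}, using Eqs.~\eqref{eq:der} and~\eqref{eq:qN}. We obtain
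\[
\Big|\int_0^1(\bl_N-\bl^*)^T\bp\,dt\Big|\le Cr^8\|\bp\|_2,\qquad\bp\in\mathcal U^{d_x}.
\]
The choice $\bp=\bl_N-\tilde\bl$ gives $\|\bl_N-\tilde\bl\|_2\le Cr^8$. Lemmas~\ref{lem:grow} and~\ref{lem:cheb} then give $\|\bl_N-\bl^*\|_\infty\le Cmr^8\le Ce^{-\gamma m/2}$.
\end{proof}

\section{Proof of Thm.~\ref{th:ind}}
\label{app:ind}
\begin{proof}
In case (i), choose a rectangle so small that $\bz^*$ is holomorphic on it and $\bG$ is holomorphic near its graph. In case (ii), use the given rectangle. For $\bxi$ in a small fixed complex ball, the solution $\bz[\bxi]$ with midpoint value $\bz^*(\frac12)+\bxi$ is holomorphic on the rectangle, with uniformly bounded derivative. Theorem~\ref{th:conv} or Thm.~\ref{th:runge}(i), followed by Thm.~\ref{th:stab}, gives collocation solutions $\bz_N[\bxi]$. They are holomorphic in $\bxi$ and satisfy $\|\bz_N[\bxi]-\bz[\bxi]\|_\infty\le C\varepsilon_N$.

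Let $\Sigma(\bxi,\bn)$ and $\Sigma_N(\bxi,\bn)$ be the residuals of the $2d_x+d_e$ boundary conditions~\eqref{eq:bc} for $\bz[\bxi]$ and $\bz_N[\bxi]$, respectively. By Cauchy's estimate, $\Sigma_N-\Sigma$ and its derivative are $O(\varepsilon_N)$ on a fixed ball around $(\mathbf 0,\bn^*)$.

We claim that $D\Sigma(\mathbf 0,\bn^*)$ is invertible. An element of its kernel gives a solution $(\by,\bv,\delta\bl,\delta\bn)$ of the linearization of Eqs.~\eqref{eq:pmp}--\eqref{eq:bc}. Integrating the derivative of $\delta\bl^T\by$ shows that the left side of Eq.~\eqref{eq:coer} vanishes. Thus $\by=\mathbf 0$ and $\bv=\mathbf 0$. It follows that $\delta\bl^T\bff_{\bu}=\mathbf 0$, and so $\delta\bl^T\tilde\by$ is constant for every variation $(\tilde\by,\tilde\bv)$. The boundary conditions then give
\[
\delta\bn^T\big(\be_{\bx(0)}\tilde\by(0)+\be_{\bx(1)}\tilde\by(1)\big)=0 .
\]
Surjectivity in Assumption~\ref{as:reg} yields $\delta\bn=\mathbf 0$, and hence $\delta\bl=\mathbf 0$. This proves the claim.

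When $\varepsilon_N$ is small, $\mathrm{id}-D\Sigma(\mathbf 0,\bn^*)^{-1}\Sigma_N$ is a contraction of a small fixed real ball into itself. Its fixed point is the only zero of $\Sigma_N$ in the ball, and lies within $C\varepsilon_N$ of $(\mathbf 0,\bn^*)$. This gives existence and the error bound, since $\mathbf k$ is Lipschitz near the extremal. Finally, by the uniqueness part of Thm.~\ref{th:stab}, every solution of Problem $P_{\lambda N}$ that is uniformly close to $\bz^*$ has the form $\bz_N[\bxi]$. This gives uniqueness.
\end{proof}

\end{document}
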